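# How far can the exact penalty for the heat equation be weakened?

Claude

*Autonomous unpublished manuscript*

SUMMARY

Gugat and Zuazua showed that exact controllability in a norm makes the penalization of the terminal state by that norm exact. We prove a generic converse for the heat equation on a smooth bounded domain, with a compactly contained Lipschitz control region and norms with spectral weights $\exp(c\sqrt{\lambda_j})$. For each nonzero initial state, and for a residual set of smooth positive space-time densities in the control cost, the critical values of $c$ for exact penalization and for exact controllability coincide. The genericity cannot be removed. For a ball of radius $R$ in dimension at least two, controlled on a concentric ball of radius $r$ with the standard $L^2$ cost, the critical value for exact penalization of all initial states is $R-r$. The critical value for exact controllability is $\int_r^R\sqrt{1+R^2/\xi^2}\,d\xi$, which is larger by a factor that is unbounded as $r/R\to0$.

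KEY WORDS: exact penalization; exact controllability; terminal constraint; heat equation; moment equations; generic property

## 1. INTRODUCTION

A penalization of a terminal constraint is *exact* if, for some finite penalty parameter, the penalized and the constrained problem have the same solution. Gugat and Zuazua [1] proved that a norm of the terminal state is an exact penalty whenever the system is *exactly controllable* in that norm. For the heat equation [1, Section 2.6], they use norms of the form

$$\|z\|_c=\Big(\sum_j e^{2c\sqrt{\lambda_j}}z_j^2\Big)^{1/2},$$

where $\lambda_j$ are the Dirichlet eigenvalues and $z_j$ are the Fourier coefficients of $z$. By a result of Fernández-Cara and Zuazua [2], exact controllability holds if $c$ is large. Let $c_{\rm con}$ be the infimum of such $c$, and let $c_{\rm pen}$ be the infimum of the $c$ for which the penalization is exact. The principle of [1] gives $c_{\rm pen}\le c_{\rm con}$.

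There seems to be much room for improvement. Controllability concerns all targets of finite norm, whereas the penalty only has to cancel one free terminal state, whose coefficients decay like $e^{-\lambda_jT}$. For time-reversible systems, regular data can indeed permit weaker penalties [1, 3].

In this paper, we show that for the heat equation there is generically no such gain. We take a Lipschitz control region with closure inside the domain, and a control cost $\frac12\iint\rho u^2$ with a smooth density $\rho(t,x)>0$. The density has no effect on $c_{\rm con}$. Theorem 1 states that for each nonzero initial state, even a single eigenfunction,

$$c_{\rm pen}=c_{\rm con}\quad\text{for a residual set of densities }\rho .$$

We then show that symmetry can produce an arbitrarily large gain. For concentric balls of radii $r<R$ in dimension at least two, and $\rho=1$, Theorem 2 gives

$$\sup_{y_0}c_{\rm pen}=R-r,\qquad c_{\rm con}=\int_r^R\sqrt{1+R^2/\xi^2}\,d\xi ,$$

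where $y_0$ is the initial state. In this example, arbitrarily small smooth changes of the cost make $c_{\rm pen}$ jump to the larger value.

Other sufficient conditions for exactness are given by Dolgopolik [4]. The closest published work on obstructions is that of Micu and Zuazua [5, 6]. For boundary control in one dimension and initial states with one Fourier mode, they show that the optimal adjoint datum lies in no Sobolev space of negative order.

The geometric constants of heat observability have been studied extensively. Ervedoza and Zuazua [7] give upper bounds under the geometric control condition, which fails in our example. Lower bounds in terms of the distance to the control region are studied in [8, 9]. Laurent and Léautaud [10] use concentrating eigenfunctions, including the whispering gallery modes of the disk, to show that this distance gives no upper bound. They also obtain the logarithmic order of growth for small control balls. We use the same modes. To our knowledge, the generic converse and the two exact values above are new.

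### 1.1. A motivating example

Let $\kappa\ge1$ and $|\tau|<1$. A control $u\in\mathbb R^2$ produces the terminal state $z=(u_1-1,\ u_2/\kappa)$, so the controllability constant is $\kappa$. Consider

$$\min_u\ \tfrac12\,(u_1^2+2\tau u_1u_2+u_2^2)+\gamma|z|.$$

The only control with $z=0$ is $(1,0)$. It solves the penalized problem if and only if $\gamma\ge\sqrt{1+\tau^2\kappa^2}$. For $\tau=0$, the expensive direction plays no role. For each fixed $\tau\ne0$, the threshold is of order $\kappa$.

For the heat equation, the expensive directions have exponentially large costs. The difficulty is to show that multiplication by a smooth density produces a coupling that is not exponentially small.

### 1.2. Structure of the paper

In Section 2, we express exactness and controllability through moment equations. In Section 3, we prove the generic converse, for arbitrary spectral weights. In Section 4, we compute both critical values for the ball.

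## 2. PENALIZATION BY SPECTRAL NORMS

### 2.1. The optimal control problems

Throughout, $\Omega\subset\mathbb R^n$ is a smooth bounded connected domain, $\omega$ is a nonempty Lipschitz domain with $\overline\omega\subset\Omega$, and $Q=(0,T)\times\omega$ with $T>0$. States and controls are real. For $y_0\in L^2(\Omega)$ and $u\in L^2(Q)$, consider

$$y_t-\Delta y=1_\omega u,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0. \tag{1}$$

Let $(e_j)$ be an orthonormal basis of eigenfunctions of the Dirichlet operator $A=-\Delta$, with nondecreasing eigenvalues $\lambda_j$. By Weyl's law, $\sum_je^{-\varepsilon\sqrt{\lambda_j}}<\infty$ for all $\varepsilon>0$. For a sequence $w$ of positive weights, put

$$\|z\|_w^2=\sum_jw_j^2z_j^2\in[0,\infty].$$

Let $\mathcal P$ be the set of strictly positive functions in $C^\infty([0,T]\times\overline\Omega)$. It is an open subset of a Fréchet space, and hence a Baire space. For $\rho\in\mathcal P$, define

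$$\textbf{EC}:\quad \min\ \tfrac12\int_Q\rho u^2\quad\text{subject to (1) and }y(T)=0,$$

$$\textbf{EP}:\quad \min\ \tfrac12\int_Q\rho u^2+\gamma\|y(T)\|_w\quad\text{subject to (1)}.$$

The penalization is *exact* if the solution of **EC** solves **EP** for some $\gamma>0$. By strict convexity, it is then the only solution for this and all larger $\gamma$.

The system is *exactly controllable for $w$* if there is a constant $C$ such that every $z\in L^2(\Omega)$ with $\|z\|_w<\infty$ can be reached from zero with $\|u\|\le C\|z\|_w$. For the weights $w_j=e^{c\sqrt{\lambda_j}}$, let $c_{\rm pen}(\rho,y_0)$ and $c_{\rm con}$ be the infima of the real $c$ for which these two properties hold.

### 2.2. Moment equations

From now on, controls and densities are written in the reversed time $s=T-t$. With $E_j(s,x)=e^{-\lambda_js}e_j(x)$ and the inner product of $L^2(Q)$,

$$y(T)_j=e^{-\lambda_jT}(y_0)_j+\langle u,E_j\rangle .$$

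We use the following estimate from [2], which is the dual form of [1, (20)]. For every $T>0$, there are $K,C>0$ such that all finite sequences $(b_j)$ satisfy

$$\sum_je^{-2K\sqrt{\lambda_j}}b_j^2\le C\,\Big\|\sum_jb_jE_j\Big\|_{L^2(Q)}^2. \tag{2}$$

Let $H$ be the closed span of the $E_j$ in $L^2(Q)$, and let $P$ be the orthogonal projection onto $H$. By (2), the coefficients extend to bounded functionals $b_j(\psi)=\langle\psi,q_j\rangle$ on $H$, where $q_j\in H$. Their norms $\kappa_j=\|q_j\|$ satisfy

$$\sqrt{2\lambda_j}\le\kappa_j\le Ce^{K\sqrt{\lambda_j}}.$$

The number $\kappa_j$ is the least norm of a control that steers zero to $e_j$.

Every $\psi\in H$ agrees on $Q$ with $\sum_jb_j(\psi)E_j$. This series extends $\psi$ to a solution of the heat equation on $(0,\infty)\times\Omega$. If $\psi\neq0$, then for each $s>0$ the function $\psi(s,\cdot)$ is real analytic in $\Omega$ and not identically zero. For $\tau>0$, we have

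$$\psi(\cdot+\tau)=\sum_jb_j(\psi)e^{-\lambda_j\tau}E_j\in H, \tag{3}$$

with absolute convergence. Applying (2) with horizon $T/2$ to $\psi(\cdot+T/2)$ gives

$$\int_T^\infty\!\!\int_\Omega\psi^2\le C\int_{T/2}^T\int_\omega\psi^2. \tag{4}$$

Exact controllability for $w$ implies $\kappa_j\le Cw_j$. Conversely, it holds if $\sum_j\kappa_j^2/w_j^2<\infty$, because we can use the control $\sum_jz_jq_j$. Therefore

$$c_{\rm con}=\limsup_{j\to\infty}\frac{\log\kappa_j}{\sqrt{\lambda_j}}. \tag{5}$$

### 2.3. A criterion for exactness

Put $a=1/\rho$. The map $\rho\mapsto a$ is a homeomorphism of $\mathcal P$. The operator $G_a\psi=P(a\psi)$ is self-adjoint and coercive on $H$. Define

$$v=-\sum_je^{-\lambda_jT}(y_0)_j\,q_j,\qquad\varphi_a=G_a^{-1}v .$$

A control is feasible for **EC** if and only if $Pu=v$. Hence the solution of **EC** is $u=a\varphi_a$. If $y_0\ne0$, then $\varphi_a\ne0$. For fixed $a$, the Neumann series gives

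$$\varphi_{a+\tau h}=\varphi_a-\tau G_a^{-1}P(h\varphi_a)+O(\tau^2)\quad\text{in }H, \tag{6}$$

uniformly for $\|h\|_\infty\le1$.

The next lemma is the usual multiplier criterion in this setting.

**Lemma 1**

The solution of **EC** solves **EP** if and only if $\sum_jb_j(\varphi_a)^2/w_j^2\le\gamma^2$.

*Proof*

If we add $d$ to the control $a\varphi_a$, the terminal state $z$ has the coefficients $z_j=\langle d,E_j\rangle$. The objective function of **EP** changes by

$$\langle\varphi_a,d\rangle+\tfrac12\int_Q\rho d^2+\gamma\|z\|_w. \tag{7}$$

Suppose that (7) is always nonnegative. Take $d=\tau\sum_j\zeta_jq_j$ with a finite sequence $\zeta$, and let $\tau\to0$ from both sides. This gives $|\sum_j\zeta_jb_j(\varphi_a)|\le\gamma\|\zeta\|_w$, which is the stated condition.

Conversely, assume the condition. By (3) and the continuity of translations in $L^2$,

$$|\langle\varphi_a,d\rangle|=\lim_{\tau\downarrow0}\Big|\sum_jb_j(\varphi_a)e^{-\lambda_j\tau}z_j\Big|\le\gamma\|z\|_w .$$

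Thus (7) is nonnegative. □

In particular, we recover the inequality that follows from the principle of [1]:

$$c_{\rm pen}(\rho,y_0)=\limsup_{j\to\infty}\frac{\log|b_j(\varphi_a)|}{\sqrt{\lambda_j}}\le c_{\rm con}. \tag{8}$$

## 3. A LOWER BOUND FOR GENERIC CONTROL COSTS

For fixed $a$, put $\psi_j=G_a^{-1}q_j/\kappa_j$. Since $G_a^{-1}$ is bounded and coercive,

$$\|\psi_j\|\le C,\qquad b_j(\psi_j)\ge\kappa_j/C. \tag{9}$$

By (6), the derivative of $b_j(\varphi_a)/\kappa_j$ in the direction $h$ is $-\int_Qh\varphi_a\psi_j$. We therefore need a point where neither $\varphi_a$ nor $\psi_j$ is exponentially small. This point may approach the terminal time $s=0$ as $j\to\infty$, so we first study $\varphi_a$ there.

### 3.1. The adjoint state at the terminal time

For $g\in C_c^\infty(\omega)$ and $\psi\in H$, the function $s\mapsto\int_\omega\psi g$ has the derivative $\int_\omega\psi\,\Delta g$. Its $H^1(0,T)$ norm is thus at most $C_g\|\psi\|$. Its value at $s=0$ defines a bounded functional $\operatorname{tr}_g$ on $H$.

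We say that $\psi$ has *full trace* if every ball in $\omega$ contains the support of some $g$ with $\operatorname{tr}_g\psi\ne0$.

**Lemma 2**

If $y_0\ne0$, then $\varphi_a$ has full trace for a dense set of $a\in\mathcal P$.

*Proof*

Let $g\ne0$. Since $\operatorname{tr}_gE_j=\int ge_j$, the functional $\operatorname{tr}_g$ is represented by a nonzero $k_g\in H$. By (6), the continuous function $a\mapsto\operatorname{tr}_g\varphi_a$ has the directional derivative

$$-\int_Qh\,\varphi_a\,G_a^{-1}k_g .$$

For every $s>0$, both $\varphi_a$ and $G_a^{-1}k_g$ are nonzero analytic functions on the connected set $\Omega$. Their product does not vanish identically on $Q$, so the derivative is nonzero for some smooth $h$.

Hence $\{a:\operatorname{tr}_g\varphi_a\ne0\}$ is open and dense. Choose one $g\ne0$ in each ball in $\omega$ with rational center and radius, and apply Baire's theorem. □

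### 3.2. The coupling is not exponentially small

We use the two-constants theorem [11] in the following form. Suppose a holomorphic function is bounded by $M$ in a plane domain, and by $m$ on the boundary outside a set of harmonic measure $\theta$ at a given point. Then its modulus at that point is at most $m^{1-\theta}M^\theta$.

We also need a classical minimum modulus argument.

**Lemma 3**

Let $B\ge1$, and let $f_1,f_2$ be holomorphic and bounded by $B$ in $|\tau|<8\eta$. Suppose that each $|f_i|$ is at least $1/B$ at some point $\tau_i\in S=[-2\eta,2\eta]$. Then $\max_S|f_1f_2|\ge B^{-C}$, with an absolute constant $C$.

*Proof*

Every nonnegative superharmonic function $V$ in the disk has mean value over $S$ at most $C\inf_SV$. By the Riesz decomposition, it suffices to check this for harmonic functions and for Green functions. For harmonic functions, and for Green functions with pole in $|\tau|\ge4\eta$, it follows from Harnack's inequality. The remaining Green functions are uniformly bounded below on $S$ by a positive constant, and have uniformly bounded means.

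Apply this to $V_i=\log(B/|f_i|)$, for which $V_i(\tau_i)\le2\log B$. At some point of $S$, we obtain $V_1+V_2\le4C\log B$. □

**Lemma 4**

Let $\varphi\in H$ have full trace, and let $\psi_j\in H$ satisfy (9). Let $m\in\mathbb N$ and $\varepsilon_0>0$. For all large $j$, there is a smooth function $h_j$ such that

$$\|h_j\|_{C^m}\le1,\qquad\Big|\int_Qh_j\varphi\psi_j\Big|\ge e^{-\varepsilon_0\sqrt{\lambda_j}}.$$

*Proof*

Write $\Lambda=\sqrt{\lambda_j}$ and $\omega_d=\{x:\operatorname{dist}(x,\mathbb R^n\setminus\omega)\ge d\}$. Fix $\varepsilon\in(0,1/2)$ and put $s_0=\varepsilon/\Lambda$. Constants $C$ do not depend on $\varepsilon$ or $j$. All estimates are for $j$ larger than a bound that may depend on $\varepsilon$.

*Step 1. Two upper bounds.* We add a variable, as in [12]. The function $e^{\sqrt{\lambda_i}\,x_{n+1}}e_i(x)$ is harmonic on $\Omega\times(-1,1)$. Hence there is $\delta_0>0$, independent of $i$, such that $e_i$ extends holomorphically to the complex $\delta_0$-neighborhood of $\overline\omega$, with the bound $Ce^{\sqrt{\lambda_i}}$.

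By (2), every $\psi\in H$ is bounded on this neighborhood by

$$C\|\psi\|\sum_ie^{(K+1)\sqrt{\lambda_i}-\lambda_is}\le C\|\psi\|e^{C/s}.$$

In particular, on this neighborhood,

$$|\varphi|,\ |\psi_j|\le e^{C\Lambda/\varepsilon}\qquad\text{for }s\ge s_0. \tag{10}$$

At real interior points, we have a better bound. The interior estimates for the heat equation and the bounds in $L^2(Q)$ give, with $N$ depending only on $n$,

$$|\varphi|+|\nabla_{s,x}\varphi|+|\psi_j|+|\nabla_{s,x}\psi_j|\le C_{d,\varepsilon}\Lambda^N\quad\text{on }[s_0/2,T]\times\omega_d. \tag{11}$$

*Step 2. Moving away from the terminal time.* By (3) and (9),

$$\kappa_j\|\psi_j(\cdot+s_0)\|\ge e^{-\lambda_js_0}\,b_j(\psi_j)\ge e^{-\varepsilon\Lambda}\kappa_j/C .$$

By (4), the norm of $\psi_j$ on $(s_0,T)\times\omega$ is therefore at least $e^{-\varepsilon\Lambda}/C$. So there are $s\in[s_0,T]$ and $x_1\in\omega$ with

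$$|\psi_j(s,x_1)|\ge e^{-2\varepsilon\Lambda}.$$

We keep this $s$ fixed.

*Step 3. Moving away from $\partial\omega$.* By the uniform cone property, there is $\delta_1\in(0,\min\{1,\delta_0\})$, independent of $x_1$, and a unit vector $\nu$ such that $x_1+\tau\nu\in\omega_{\delta_1\tau}$ for $0<\tau\le\delta_1$.

Consider the disk $|\tau|<\delta_1$ slit along $[\delta,\delta_1)$. The harmonic measure of the circle at $0$ tends to zero with $\delta$. Choose $\delta=\delta(\varepsilon)$ so that it is at most $\varepsilon^2$, and put $d=\delta_1\delta$.

Apply the two-constants theorem to $\tau\mapsto\psi_j(s,x_1+\tau\nu)$, using (10). It yields a point of the slit, and thus a point $x_2\in\omega_d$, with

$$|\psi_j(s,x_2)|\ge e^{-C\varepsilon\Lambda}. \tag{12}$$

*Step 4. A common point.* Put $\eta=\varepsilon^2d/32$. Cover $\omega_d$ by finitely many closed balls of radius $\eta$ with centers in $\omega_d$. On each ball, the maximum of $|\varphi(s',\cdot)|$ has a positive lower bound for $s'\in(0,T]$. Near $s'=0$, this follows from the full trace. Away from $s'=0$, it follows from analyticity in $x$ and compactness.

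Hence there is $x_3$ with

$$|x_3-x_2|\le2\eta,\qquad|\varphi(s,x_3)|\ge c_\varepsilon>0. \tag{13}$$

Choose a real unit vector $\nu'$ such that $x_3\in x_2+\mathbb R\nu'$. Set

$$f_1(\tau)=\psi_j(s,x_2+\tau\nu'),\qquad f_2(\tau)=\varphi(s,x_2+\tau\nu').$$

These functions satisfy (10) in $|\tau|\le d/2$. On the real diameter, they satisfy (11) with $d/2$ in place of $d$. In either half-disk, the harmonic measure of the semicircle at points with $|\tau|<8\eta$ is at most $C\eta/d\le C\varepsilon^2$. Thus

$$|f_1|,\ |f_2|\le e^{C\varepsilon\Lambda}\qquad\text{for }|\tau|<8\eta .$$

By (12), (13) and Lemma 3, there is $x_4\in\omega_{d/2}$ with

$$|(\varphi\psi_j)(s,x_4)|\ge e^{-C_1\varepsilon\Lambda},$$

where $C_1$ is independent of $\varepsilon$ and $j$.

*Step 5. The perturbation.* Put $\vartheta=e^{-(C_1+1)\varepsilon\Lambda}$. Consider the part in $Q$ of the ball of radius $\vartheta$ around $(s,x_4)$. It contains at least a half-ball. By (11), the product $\varphi\psi_j$ has constant sign and modulus at least $\vartheta$ there.

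Fix a nonzero radial function $h_0\ge0$ supported in the unit ball of $\mathbb R^{n+1}$, smooth and with $\|h_0\|_{C^m}\le1$. Define

$$h_j=\vartheta^m\,h_0\big((\cdot-(s,x_4))/\vartheta\big).$$

Then $\|h_j\|_{C^m}\le1$ and $|\int_Qh_j\varphi\psi_j|\ge\vartheta^{m+n+2}/C$. It remains to choose $\varepsilon$ with $(m+n+2)(C_1+1)\varepsilon<\varepsilon_0$. □

### 3.3. From exact penalization to exact controllability

**Theorem 1**

Let $\Omega$, $\omega$ and $T$ be as in Section 2.1. Fix $y_0\ne0$ and any positive weights $w$. Suppose that the set of $\rho\in\mathcal P$ for which the penalization by $\|\cdot\|_w$ is exact is not meagre. Then, for every $\varepsilon>0$, the system is exactly controllable for the weights $w_je^{\varepsilon\sqrt{\lambda_j}}$.

In particular, for each $y_0\ne0$, we have

$$c_{\rm pen}(\rho,y_0)=c_{\rm con}$$

for all $\rho$ in a residual subset of $\mathcal P$.

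*Proof*

By Section 2.2 and Weyl's law, it suffices to show that $\kappa_j\le C_\varepsilon w_je^{\varepsilon\sqrt{\lambda_j}}$ for every $\varepsilon>0$. Suppose this fails. Then there are $\varepsilon>0$ and an infinite set $J$ with

$$w_j\le\kappa_je^{-\varepsilon\sqrt{\lambda_j}}\qquad\text{for }j\in J.$$

By Lemma 1, every $a=1/\rho$ for which the penalization is exact belongs to one of the closed sets

$$\mathcal F_N=\big\{a\in\mathcal P:\ |b_j(\varphi_a)|\le N\kappa_je^{-\varepsilon\sqrt{\lambda_j}}\ \text{ for all }j\in J\big\},\qquad N\in\mathbb N .$$

So some $\mathcal F_N$ has nonempty interior. By Lemma 2, this interior contains an $a$ for which $\varphi_a$ has full trace. There are $m$ and $\tau_0>0$ such that $a+h\in\mathcal F_N$ for all smooth $h$ with $\|h\|_{C^m}\le\tau_0$.

Take $h_j$ from Lemma 4 with $\varphi=\varphi_a$ and $\varepsilon_0=\varepsilon/4$. Apply $b_j/\kappa_j$ to (6). For large $j\in J$ and small $\tau>0$, we obtain

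$$\tau\,e^{-\varepsilon\sqrt{\lambda_j}/4}\le\tau\Big|\int_Qh_j\varphi_a\psi_j\Big|\le2Ne^{-\varepsilon\sqrt{\lambda_j}}+C\tau^2 ,$$

uniformly in $j$. The choice $\tau=e^{-\varepsilon\sqrt{\lambda_j}/2}$ gives a contradiction as $j\to\infty$.

It follows that, for each rational $c<c_{\rm con}$, the penalization by $\|\cdot\|_c$ is exact only for a meagre set of densities. Together with (8), this proves the last assertion. □

## 4. AN EXAMPLE WITH A GAP: CONCENTRIC BALLS

Let $n\ge2$, $\Omega=\{|x|<R\}$ and $\omega=\{|x|<r\}$, where $0<r<R$. The norms $\|\cdot\|_c$ do not depend on the eigenbasis. We choose eigenfunctions

$$e(x)=f(|x|)\,Y(x/|x|),$$

where $Y$ runs through an orthonormal basis of real spherical harmonics. If $Y$ has degree $\ell$, put $\mu=\ell(\ell+n-2)$. We write $\mu_j$ for the value that belongs to $e_j$. Then

$$\mu_j\le R^2\lambda_j,\qquad\limsup_{j\to\infty}\mu_j/\lambda_j=R^2. \tag{14}$$

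The inequality follows from the Rayleigh quotient. For the limit, a test function supported in $R-\eta<|x|<R$ shows that the first eigenvalue of degree $\ell$ is at most $\mu/(R-\eta)^2+C_\eta$.

We will also use Rellich's identity $R^nf'(R)^2=2\lambda$, where $\lambda$ is the eigenvalue of $e$.

### 4.1. The radial equation

For $p\in\mathbb C$, let $D(p,\xi)=D_\mu(p,\xi)$ solve

$$D''+\frac{n-1}{\xi}D'+\Big(p-\frac{\mu}{\xi^2}\Big)D=0,\qquad D(p,R)=0,\quad D'(p,R)=-1 .$$

For $0<\xi<R$, this is an entire function of $p$ of order $1/2$. Its zeros $p_k(\xi)>0$ are the Dirichlet eigenvalues of the radial equation on $(\xi,R)$. By Hadamard's theorem,

$$\frac{D(p,\xi)}{D(-p,\xi)}=\prod_k\frac{p_k(\xi)-p}{p_k(\xi)+p}. \tag{15}$$

This is a Blaschke product in the half-plane $\operatorname{Re}p>0$.

For $\operatorname{Re}p\ge0$ and $D=D(-p,\cdot)$, we have

$$\big(\xi^{n-1}\operatorname{Re}(D'\overline D)\big)'=\xi^{n-1}\Big(|D'|^2+\big(\operatorname{Re}p+\mu/\xi^2\big)|D|^2\Big)\ge0 .$$

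Since $D$ vanishes at $R$, the function $|D(-p,\cdot)|$ is nonincreasing. Hence

$$|D(p,\xi)|\le|D(-p,\xi)|\le|D(-p,r')|\qquad(0<r'\le\xi<R,\ \operatorname{Re}p\ge0). \tag{16}$$

Finally, for fixed $\xi_0\in(0,R)$, large $\lambda$, and uniformly for $0\le\mu\le R^2\lambda$,

$$\log D(-\lambda,\xi_0)=\int_{\xi_0}^R\sqrt{\lambda+\mu/\xi^2}\,d\xi+O(\log\lambda). \tag{17}$$

To see this, note that $g=\xi^{(n-1)/2}D(-\lambda,\xi)$ solves $g''=k^2g$, where

$$k^2=\lambda+\frac{\mu+(n-1)(n-3)/4}{\xi^2}.$$

On $[\xi_0,R)$, we have $k\asymp\sqrt\lambda$ and $k'/k=O(1)$, and $g$ is positive, decreasing and convex. The function $I=kg-g'$ satisfies $I'=-kI+k'g$, so $(\log I)'=-k+O(1)$. Moreover, $g\le I/k$. By convexity, $g(\xi_0)\ge\lambda^{-1/2}I(\xi_0+\lambda^{-1/2})/C$. This proves (17).

### 4.2. The cost of reaching an eigenfunction

The next proof uses Laplace transforms and Blaschke products, in the tradition of the method of moments [13].

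**Lemma 5**

As $j\to\infty$,

$$\log\kappa_j=\int_r^R\sqrt{\lambda_j+\mu_j/\xi^2}\,d\xi+o\big(\sqrt{\lambda_j}\big).$$

*Proof*

Write $e=e_j=fY$ and $\lambda=\lambda_j$, and put $Z(p,x)=D(p,|x|)Y(x/|x|)$. Then $(\Delta+p)Z=0$ for $x\neq0$, and

$$e=\beta_0Z(\lambda),\qquad|\beta_0|=R^{-n/2}\sqrt{2\lambda}.$$

Constants in this proof do not depend on $j$.

By (4), the norms of $L^2(Q)$ and $L^2((0,\infty)\times\omega)$ are equivalent on $H$. So $\kappa_j$ is comparable to the least norm of a function $u\in L^2((0,\infty)\times\omega)$ whose Laplace transform satisfies

$$\int_\omega\hat u(\lambda_i)\,e_i=\delta_{ij}\qquad\text{for all }i. \tag{18}$$

We normalize the Hardy space $\mathcal H^2$ of the right half-plane so that the Laplace transform is an isometry onto it.

*Upper bound.* Fix $r'\in(0,r)$. Choose a smooth radial function $\chi$ that equals $0$ near $\{|x|\le r'\}$ and $1$ near $\{|x|\ge r\}$. Put

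$$\beta(p)=\beta_0\,\frac{2\lambda}{p+\lambda}\,\frac{D(-\lambda,r')}{D(-p,r')},\qquad V(p)=\frac{\beta(p)Z(p)-e}{p-\lambda}.$$

The singularity at $p=\lambda$ is removable, and $(\Delta+p)V=-e$ for $x\ne0$. Define

$$\hat u(p)=[\Delta,\chi]V(p)+\frac{(1-\Delta)\big((1-\chi)e\big)}{p+1}.$$

Both terms are supported in $\omega$. The first equals $(\Delta+p)(\chi V)+\chi e$, and $\chi V$ belongs to the domain of $A$. Its contribution to (18) is therefore $\int\chi ee_i$. The second term contributes $\int(1-\chi)ee_i$. Thus (18) holds.

The interior gradient estimate for $(\Delta+p)Z=0$ gives

$$\|[\Delta,\chi]Z(p)\|\le C(1+|p|)^{1/2}\|Z(p)\|_{L^2(r'<|x|<r)}.$$

By (16), the function $[\Delta,\chi](\beta Z-e)$ is thus bounded in the right half-plane by $C\lambda(1+D(-\lambda,r'))$. It vanishes at $\lambda$, so division by $(p-\lambda)/(p+\lambda)$ preserves this bound. Since $1/(p+\lambda)$ is bounded in $\mathcal H^2$, and the second term of $\hat u$ has norm at most $C\lambda$, we obtain

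$$\kappa_j\le C_{r'}\lambda\,\big(1+D(-\lambda,r')\big). \tag{19}$$

*Lower bound.* Let $u$ be the solution of (18) of least norm. Projection onto the angular factor $Y$ preserves (18), so $u$ has this angular factor. Put

$$U(p)=(p-A)^{-1}\big(1_\omega\hat u(p)-e\big). \tag{20}$$

Let $u_i(s)=\int_\omega u(s)e_i$. By (18), the $i$-th coefficient of $U$ is the Laplace transform of

$$-\int_s^\infty e^{-\lambda_i(s'-s)}u_i(s')\,ds' .$$

Hence $U$ belongs to $\mathcal H^2$ with values in $L^2(\Omega)$, and its norm is at most $\|u\|/\lambda_1$. By (20), it is also holomorphic with values in the domain of $A$.

For $r<|x|<R$, the function $(p-\lambda)U+e$ is annihilated by $\Delta+p$. It vanishes at $|x|=R$ and has the angular factor $Y$. Consequently,

$$(p-\lambda)U(p)+e=\alpha(p)Z(p)\qquad(r<|x|<R), \tag{21}$$

where $\alpha$ is holomorphic for $\operatorname{Re}p>0$ and $\alpha(\lambda)=\beta_0$.

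Divide (21) by $p+\lambda$. By Fubini's theorem, the functions $F_\xi(p)=\alpha(p)D(p,\xi)/(p+\lambda)$ lie in $\mathcal H^2$ for almost all $\xi\in(r,R)$, and

$$\int_r^R\|F_\xi\|_{\mathcal H^2}^2\,\xi^{n-1}d\xi\le C\kappa_j^2 .$$

The function $F_\xi$ vanishes at the zeros of the Blaschke product (15). Division by this product preserves the $\mathcal H^2$ norm [14]. Evaluating the quotient at $p=\lambda$ gives

$$\frac{|\beta_0|\,D(-\lambda,\xi)}{2\lambda}\le\frac{\|F_\xi\|_{\mathcal H^2}}{\sqrt{2\lambda}} .$$

Since $D(-\lambda,\cdot)$ is nonincreasing, it follows that for every $r''\in(r,R)$,

$$D(-\lambda,r'')\le C_{r''}\kappa_j. \tag{22}$$

Insert (17) in (19) and (22), and let $r',r''\to r$. By (14), the integrand is $O(\sqrt{\lambda_j})$ near $r$. The assertion follows. □

### 4.3. The two critical values

**Theorem 2**

Let $\Omega$ and $\omega$ be concentric balls of radii $R>r>0$ in $\mathbb R^n$, with $n\ge2$, and let $T>0$.

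(a) The critical value for exact controllability is

$$c_{\rm con}=\int_r^R\sqrt{1+R^2/\xi^2}\,d\xi\ >\ \max\big\{\sqrt2\,(R-r),\ R\log(R/r)\big\}.$$

(b) Let $\rho\in\mathcal P$ be radial in $x$, and let $c>R-r$. There is $C$ such that, for every $y_0$, the penalization by $\|\cdot\|_c$ is exact for all $\gamma>C\|y_0\|_{L^2(\Omega)}$.

(c) For $\rho=1$, there is $y_0$ with $c_{\rm pen}(1,y_0)=R-r$.

*Proof*

Part (a) follows from (5), (14) and Lemma 5.

For (b), note that $q_j$ has the same angular factor as $e_j$, and that $G_a$ commutes with the projections onto the spherical harmonics of each degree. By (14), the component of $v$ with angular eigenvalue $\mu$ has norm at most

$$\|y_0\|\sum_{i:\,\mu_i=\mu}e^{-\lambda_iT}\kappa_i\le C\|y_0\|\,e^{-T\mu/(2R^2)} .$$

The same bound, with another constant, holds for that component of $\varphi_a$. Now use Lemma 5 and $\sqrt{\lambda+\mu/\xi^2}\le\sqrt\lambda+\sqrt\mu/\xi$. For every $\varepsilon>0$, we get

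$$|b_j(\varphi_a)|\le C_\varepsilon\|y_0\|\exp\Big((R-r+\varepsilon)\sqrt{\lambda_j}+\sqrt{\mu_j}\,\log\frac Rr-\frac{T\mu_j}{2R^2}\Big).$$

The sum of the last two terms in the exponent is bounded above. Lemma 1 gives (b).

For (c), let $e=e_1$, which is radial, and let $u$ be the solution of (18) of least norm with $j=1$. It lies in the closed span of the $E_i$ on $(0,\infty)\times\omega$, so $u|_Q\in H$. Put

$$y_0=-e^{\lambda_1T}e_1+\int_0^\infty e^{-sA}1_\omega u(T+s)\,ds\in L^2(\Omega).$$

By (18), $u|_Q$ is feasible for **EC** with this initial state. Hence it equals $\varphi_a$ for $a=1$.

Suppose that $c_{\rm pen}(1,y_0)<R-r$. By (8), there is $c\in(0,R-r)$ with $\sum_i|b_i(u)|e^{-c\sqrt{\lambda_i}}<\infty$. For each $\tau>0$, the formula

$$\hat u(p)=\int_0^\tau e^{-ps}u(s)\,ds+\sum_i b_i(u)\,\frac{e^{-(p+\lambda_i)\tau}}{p+\lambda_i}\,e_i$$

continues $\hat u$ holomorphically to $\mathbb C\setminus(-\infty,0]$. The functions $U$ and $\alpha$ in (20) and (21) continue to the same set.

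Write $p=\sigma^2$ with $\operatorname{Re}\sigma\ge1$. Then $|p+\lambda_i|\ge1$. Choose $\tau=c/(2|\sigma|)$ and use $c\sqrt{\lambda_i}-\lambda_i\tau\le c^2/(4\tau)$. This gives

$$\|\hat u(\sigma^2)\|\le Ce^{c|\sigma|}.$$

The same bound holds for $U(\sigma^2)$. If $\operatorname{Re}p\ge1/2$, it follows from $U\in\mathcal H^2$. Otherwise $|\operatorname{Im}p|\ge1$, and it follows from (20).

The standard Sturm–Liouville asymptotics on $[r,R]$ read

$$D(\sigma^2,\xi)=\Big(\frac R\xi\Big)^{(n-1)/2}\frac{\sin\sigma(R-\xi)}{\sigma}+O\big(|\sigma|^{-2}e^{(R-\xi)|\operatorname{Im}\sigma|}\big).$$

For large $|\sigma|$, the norm of $Z(\sigma^2)$ on $r<|x|<R$ is therefore at least $|\sigma|^{-2}e^{(R-r)|\operatorname{Im}\sigma|}/C$. By (21) and $|\sigma|\le\operatorname{Re}\sigma+|\operatorname{Im}\sigma|$,

$$\big|\sigma^{-4}e^{-c\sigma}\alpha(\sigma^2)\big|\le Ce^{-(R-r-c)|\operatorname{Im}\sigma|}\qquad(\operatorname{Re}\sigma\ge1).$$

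A nonzero bounded holomorphic function $F$ in this half-plane satisfies [14]

$$\int_{\mathbb R}\frac{\log|F(1+it)|}{1+t^2}\,dt>-\infty .$$

So $\alpha$ vanishes identically, which contradicts $\alpha(\lambda_1)=\beta_0\ne0$. Together with (b), this proves (c). □

*Remark 1*

Fix $c$ with $R-r<c<c_{\rm con}$, and fix $y_0\ne0$. By Theorem 2, the penalization by $\|\cdot\|_c$ is exact for $\rho=1$, although the system is not exactly controllable in this norm. By Theorem 1, there are densities $\rho_k\to1$ in $C^\infty$ for which no penalty parameter is large enough. For $R=1$ and $r\to0$, the lower end of this interval of exponents stays below $1$, while the upper end exceeds $\log(1/r)$.

## 5. CONCLUSION

For the heat equation with an interior Lipschitz control region, the exponent supplied by the controllability condition of [1] cannot be lowered for generic smooth space-time cost densities. This holds even if only one nonzero initial state is considered. For concentric balls with a radial density, the exponent can be lowered by an arbitrarily large factor, but this gain is lost under arbitrarily small smooth perturbations of the cost.

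The proof of Theorem 1 uses perturbations that depend on both time and space. It does not decide whether densities depending only on $x$, or perturbations of $\omega$ with $\rho=1$, have the same effect. We also do not determine whether the penalization is exact at the critical exponent itself.
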